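# From the Expected RIP to Recovery: Joint Sparse Basis Pursuit at Any Coherence Below One

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mishali and Eldar introduced the expected restricted isometry property (ExRIP) to assess fixed sign patterns for the modulated wideband converter, and left open whether it leads to recovery. We show that it does for the joint sparse problem which the converter solves. Let an $m\times M$ matrix have unit-norm columns, coherence $\mu<1$, and mean square column correlation $\alpha$, the quantity that governs the ExRIP. Suppose that the $K$ nonzero rows of the unknown are placed uniformly at random, are nearly orthogonal, and have comparable norms. Then mixed-norm basis pursuit is stable to noise, and without noise it misidentifies at most $C_\mu K^2\alpha$ rows on average. The constant is very large, but it does not depend on $m$, $M$ or $K$. Hence a tight frame whose coherence is bounded away from one recovers all but a small fraction of the rows with $K$ proportional to $m$. The order $K^2\alpha$ is optimal. We also prove a noiseless bound with a sharp constant that only requires that no two columns be proportional.

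*Index Terms*—Compressed sensing, expected restricted isometry property, joint sparsity, modulated wideband converter, small-ball probability.

## I. INTRODUCTION

The modulated wideband converter (MWC) samples a sparse wideband signal through $m$ channels, each driven by a periodic sign pattern [2]. The patterns are fixed in hardware, so a designer needs a guarantee for one given matrix, based on quantities that can be computed. For this purpose Mishali and Eldar [1] proposed the ExRIP, which asks that the norm of a random sparse vector be nearly preserved. They showed that it is controlled by simple correlation measures of the patterns. They closed by noting that the step to recovery by basis pursuit was still missing.

The difficulty is that the ExRIP is an average and concerns only the active columns. Recovery requires that *none* of the $M-K$ inactive columns imitate them. Existing analyses of fixed matrices obtain this from a worst-case or union bound over the inactive columns. As far as we know, all those that reach nearly linear sparsity need the coherence to tend to zero.

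In this paper we supply the missing step for the multiple measurement vectors (MMV) problem that arises in the MWC. The only hypothesis on the matrix beyond the ExRIP measure $\alpha$ is that the coherence stays away from one. Some such hypothesis is already needed to recover a single band stably. The support is uniformly random, as in [1], and the active rows are nearly orthogonal, as they are for uncorrelated transmissions. Our main contribution, Theorem 1, shows that each band is then lost with probability $O(K\alpha)$. For good patterns this is $O(K/m)$, whatever the value of $M$.

Sections II and III describe the problem and earlier work. Section IV states the results and applies them to maximal, Gold and Kasami codes. Section V contains the proofs. The constant in Theorem 1 is far too large to certify a 40-channel device. The theorem settles which properties of the patterns matter and how the number of channels scales.

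## II. THE MODULATED WIDEBAND CONVERTER

### A. Sensing

Let $S$ be the $m\times M$ matrix of sign patterns and $F$ the DFT matrix. Up to a diagonal factor, the sensing matrix of the MWC is $SF$ [2]. Column scalings can be absorbed into the unknown. We therefore work with a general matrix $\Phi\in\mathbb C^{m\times M}$ with unit-norm columns $\phi_j$, and we set

$$\mu=\max_{i\ne j}|\phi_i^*\phi_j|,\qquad \alpha=\frac1{M^2}\sum_{i,j}|\phi_i^*\phi_j|^2,\qquad \nu=\frac{M\alpha-1}{M-1}\le\alpha. \tag{1}$$

We always have $\alpha\ge\max(1/m,1/M)$, and $\alpha=1/m$ exactly for tight frames.

The row-correlation measure of [1] is $\alpha(S)=\|SS^T\|_F^2/(mM)^2$. If the columns of $SF/\sqrt{mM}$ have norms at least $\lambda$, and $\Phi$ is their normalization, then

$$\alpha\le\alpha(S)/\lambda^4, \tag{2}$$

with equality when all the norms are equal.

Throughout, $T$ is a uniformly random $K$-subset of $\{1,\dots,M\}$, and $G_T=\Phi_T^*\Phi_T$. If $u$ has independent circular Gaussian entries on $T$, then

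$$\operatorname{Var}\frac{\|\Phi u\|^2}{\|u\|^2}=\frac{\mathbb E\|G_T-\mathrm{Id}\|_F^2}{K(K+1)}=\frac{K-1}{K+1}\,\nu .$$

This is the variance behind the ExRIP bound of [1].

### B. Reconstruction

The MWC finds the active spectrum slices by solving an MMV system

$$V=\Phi U+E, \tag{3}$$

where $U\in\mathbb C^{M\times r}$ has its nonzero rows $U_j$ on $T$, and $E$ is noise. Write $\|U\|_{2,1}=\sum_j\|U_j\|$, and let $\|\cdot\|_*$ be the nuclear norm. Given $\|E\|_*\le\varepsilon$, mixed-norm basis pursuit (BP) is the convex program

$$\min_{\hat U}\|\hat U\|_{2,1}\quad\text{s.t.}\quad\|V-\Phi\hat U\|_*\le\varepsilon. \tag{4}$$

When the nonzero rows of $U$ are linearly independent, one may instead select the columns that lie in or near the range of $V$. This is the MUSIC decoder [4], [5]. Like [1], our support model ignores the pairing of adjacent and mirrored slices.

## III. KNOWN RECOVERY GUARANTEES

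### A. Coherence-based Guarantees

Eldar and Rauhut [3] showed that BP recovers random rows, for large $r$, when $\|\Phi_T^\dagger\phi_j\|$ is bounded below one for every $j\notin T$. For a fixed matrix this follows from Tropp's conditioning theorem [6] when $K\mu^2\ln K$ and $K\|\Phi\|^2/M$ are small.

For $r=1$, Candès and Plan [7] require $\mu\lesssim1/\ln M$. A recent result [9] reaches the Gaussian phase transition for tight frames with $m\asymp M$ and $\mu=O(M^{-1/2})$. Schnass [10] allows coherent dictionaries. That result concerns only the conditioning of the active columns, under a support model that rejects correlated pairs.

### B. Statistical-RIP Guarantees

The statistical RIP (StRIP) asks that $G_T$ be close to the identity for most $T$. It has so far been paired with a second condition on the inactive columns. Barg, Mazumdar and Wang [8] add a statistical incoherence condition. Calderbank, Howard and Jafarpour [11] add a uniqueness requirement to their version of the StRIP. The MUSIC analysis in [5] assumes that $T\cup\{j\}$ is well conditioned for every $j$.

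Table I compares these results with ours. The rows with $r=1$ solve a harder problem. We explain in Section IV-C why it has no stable solution under our hypotheses.

**TABLE I:** Guarantees for a fixed tight frame and a random support

| Source | Coherence | Sparsity | $r$ | Recovered |
|---|---|---|---|---|
| [3] with [6] | $\mu^2\lesssim1/(K\ln K)$ | $K\lesssim m$ | large | all rows |
| [7] | $\mu\lesssim1/\ln M$ | $K\lesssim m/\ln M$ | 1 | all rows |
| [8] | $\mu^4\lesssim1/(K\ln^3M)$ | $K\lesssim m/\ln M$ | 1 | all rows |
| Theorem 1 | any fixed $\mu<1$ | $K\lesssim m$ | $\ge K$ | all but a fraction $O(K/m)$ |
| Corollary 2 | small fixed $\mu$ | $K\le m^{1-C\mu}$ | $\ge K$ | all rows |
| Theorem 3 | $\mu<1$ | $K\ll\sqrt m$ | $\ge K$ | all rows, without noise |

## IV. RECOVERY FROM THE ExRIP

### A. The Main Result

We use a variant of the condition in [3].

*Definition 1:* A set $I$ of columns is $\eta$-*isolated* if there is a matrix $W$ such that

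$$W^*\Phi_I=\mathrm{Id},\qquad\|W\|\le2,\qquad\|W^*\phi_j\|\le1-\eta\quad\text{for all }j\notin I.$$

The empty set counts as isolated.

*Theorem 1:* For every $\mu<1$ there is $\eta\in(0,1)$ with the following property. Let $\Phi$ have unit-norm columns and coherence at most $\mu$, and let $T'$ be a largest $\eta$-isolated subset of $T$. Then, for all $m$, $M$ and $K$,

$$\mathbb E\,|T\setminus T'|\le K^2\alpha/\eta. \tag{5}$$

One can take $\eta\ge((1-\mu)/2)^{C_0}$, where $C_0$ is an absolute constant.

The decoder does not need to know $T'$.

*Corollary 1:* In the setting of Theorem 1, let $\tilde U$ be the $K\times r$ matrix of the nonzero rows of $U$, normalized to unit length. Suppose that $\|\tilde U\|\le1+\eta/2$. Then every solution of (4) satisfies

$$\|\hat U-U\|_*\le D:=\big(8\|U_{T\setminus T'}\|_{2,1}+28\varepsilon\big)/\eta. \tag{6}$$

If the nonzero rows have norms in $[u_{\min},u_{\max}]$, then the set $\hat T=\{j:\|\hat U_j\|>u_{\min}/2\}$ obeys $|\hat T\triangle T|\le4D/u_{\min}$. In particular,

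$$\frac{\mathbb E|\hat T\triangle T|}{K}\le\frac{32\,u_{\max}}{\eta^2u_{\min}}\,K\alpha+\frac{112\,\varepsilon}{\eta\,u_{\min}K}. \tag{7}$$

The hypothesis on $\tilde U$ holds for orthogonal rows. It holds with high probability for independent Gaussian rows once $r\ge CK/\eta^2$. For rows of comparable size $\|U\|_*\asymp u_{\min}K$, so the last term in (7) is a fixed multiple of the noise-to-signal ratio.

### B. Recovering the Whole Support

By (5), the whole support is isolated with high probability when $K^2\alpha$ is small. Beyond that range, it suffices that the active columns be well conditioned. No separate hypothesis on the inactive columns is needed, other than $\mu<1$.

*Theorem 2:* Let $\Phi$ and $\eta$ be as in Theorem 1. Suppose that $K\|\Phi\|^2\le\eta M$ and $\mathbb P(\|G_T-\mathrm{Id}\|>\eta)\le\xi$. Then, with probability at least $1-3K\xi^{3/4}$, the set $T$ is $\eta$-isolated and every other column has squared distance at least $\eta$ from the span of $\Phi_T$.

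The distance bound gives MUSIC a constant margin for any $U$ of rank $K$.

*Corollary 2:* There are absolute constants $C,\eta>0$ with the following property. Fix $\mu\in(0,1/C)$. For unit-norm tight frames with coherence at most $\mu$ and $K\le m^{1-C\mu}$, the conclusion of Theorem 2 holds with probability tending to one as $m\to\infty$, uniformly in $M$.

Without noise we obtain a sharp constant. Call $T$ *ambiguous* if $\Phi_T$ is rank deficient or its span contains another column. MUSIC recovers every unambiguous support when $E=0$ and $U$ has rank $K$.

*Theorem 3:* If the unit-norm columns of $\Phi$ are pairwise nonproportional, then

$$\mathbb P(T\text{ is ambiguous})\le2\,\mathbb E\|G_T-\mathrm{Id}\|_F^2=2K(K-1)\nu. \tag{8}$$

For $K=2$, this is a form of the quantitative Sylvester–Gallai theorem [12], [13]. Approximate collinearity is studied in [14], and the existence of flats with few points in [15].

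### C. Sharpness

*The order in (5).* Split $\mathbb C^m$ into $m/2$ orthogonal planes, and place in each plane two orthonormal bases at $45^\circ$. Then $\mu=1/\sqrt2$ and $\alpha=1/m$. For $2\le K\le m$, the expected number of planes that meet $T$ in exactly one of the two bases is at least $K^2/(32m)$.

Such a basis cannot lie in an isolated subset of $T$. Moreover, exchanging it for the other basis leaves $\Phi_T\Phi_T^*$ unchanged. If $U$ has uniformly random orthonormal rows, the law of $V$ is then unchanged too. Thus every decoder makes $\Omega(K^2\alpha)$ errors on average.

*The constant in (8).* For the columns $(e_i-e_j)/\sqrt2$, $1\le i<j\le n$, we have $\nu=1/(n+1)$. Two columns share an index with probability $4/(n+1)$, and in that case they span a third. So (8) is an equality for $K=2$.

*The exponent in Corollary 2.* An orthogonal union of regular $s$-dimensional simplices is a tight frame with $\mu=1/s$. Once $K\gg m^{1-\mu}$, the support is likely to contain $s$ vertices of one simplex, which makes it ambiguous.

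*The number of measurement vectors.* Unions of random orthonormal bases give tight frames with $\mu\le1/2$ and $M=e^{cm}$. The support then has entropy of order $Km$. At a fixed signal-to-noise ratio, $V$ carries only $O(mr)$ nats. Hence $r\gtrsim K$ is necessary for stable recovery in the generality of Theorem 1.

### D. Choosing the Sign Patterns

Theorem 1 reduces pattern design to computing the two numbers $\alpha$ and $\mu$. Let $M=2^n-1$, and let $\zeta$ generate $\mathbb F_{2^n}^*$.

*Maximal codes.* Use the delays $\omega\in\Omega$ of one maximal sequence, with $|\Omega|=m$. The DFT of the sequence has no zeros. Up to phases, the normalized columns are therefore $m^{-1/2}(e^{2\pi i\omega l/M})_{\omega\in\Omega}$. This is a tight frame, and $\mu$ is found by one FFT. Theorem 3 applies whenever the differences of $\Omega$ generate $\mathbb Z_M$.

*Gold codes.* For odd $n$, take $m$ of the sequences

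$$s_a[t]=(-1)^{\mathrm{Tr}(\zeta^{3t}+a\zeta^t)},\qquad a\in\mathbb F_{2^n}.$$

Distinct sequences have inner product $-1$, so $\alpha(S)\le2/m$. Their DFT values are at most $3\sqrt{M+1}$ in modulus by Weil's bound [22]. Also, $s_a[t]s_a[t']$ averages to zero over $a$ when $t\ne t'$.

Now choose $m\ge C\ln M$ distinct values of $a$ at random. By Hoeffding's inequality [23], with probability at least $1-1/M$ the Gram matrix of $SF/\sqrt{mM}$ is entrywise within $1/4$ of the identity. In that case $\mu\le1/3$, and (2) gives $\alpha\le4/m$. The event can be verified before the device is built.

Under the signal assumptions of Corollary 1, a fixed Gold-coded MWC therefore misidentifies on average at most a fraction $\rho$ of the bands, in the noiseless case, with

$$m=O(K/\rho+\ln M)$$

channels. The RIP would require $m\gtrsim K\ln(M/K)$.

*Kasami codes.* The coherence must indeed be checked. For even $n$ and $q=2^{n/2}$, the small Kasami set in its standard phases is

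$$s_b[t]=(-1)^{\mathrm{Tr}_n(\zeta^t)+\mathrm{Tr}_{n/2}(b\zeta^{(q+1)t})},\qquad b\in\mathbb F_q .$$

Its measure $\alpha(S)=1/(q-1)$ is nearly optimal. However, $s_b[qt]=s_b[t]$ for every $b$, so columns $l$ and $ql$ of $SF$ coincide. At the length $M=255$ tabulated in [1], 240 columns come in identical pairs, and no decoder can separate them.

## V. PROOFS

To prove Theorem 1, we first select a nearly orthonormal part of $T$. We then ask whether some other column lies close to its span. If a few active columns account for that column, one of them is determined by the rest. This gains a factor $1/M$, which cancels the union bound. If many account for it, a small-ball inequality applied at several scales gains a high power of $K/M$.

### A. A Small-Ball Inequality

We use the sharp Young inequality [16], [17] in the following form. If $q_k>1$ and $\sum_k w_k=1$, where $w_k=1-1/q_k$, then the ratio

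$$\|h_1*\dots*h_n\|_\infty\Big/\prod_k\|h_k\|_{q_k}$$

is maximized by the Gaussians $h_k(z)=e^{-\lambda\|z\|^2/w_k}$, for any $\lambda>0$. Its use for densities of sums is classical; see [18].

*Lemma 1:* Let $X_1,\dots,X_n\in\mathbb C^m$ be independent. Suppose each is uniform on a finite set of at least $N$ points with mutual distances at least $\Delta$. If $\sum_k|c_k|^2=w>0$, then for every $v$,

$$\mathbb P\Big(\Big\|\sum_kc_kX_k-v\Big\|\le\tfrac14\Delta\sqrt w\Big)\le4N^{-3/4}.$$

*Proof:* We may assume that $N\ge2$, $w=1$ and $c_k>0$. By conditioning on random subsets, we may also assume that each set has exactly $N$ points. Put $w_k=c_k^2$.

If some $w_k>1/3$, condition on the other vectors. The event confines $X_k$ to a ball of radius less than $\Delta/2$, so it has probability at most $1/N$.

Otherwise, put $q_k=1/(1-w_k)\le3/2$ and $\lambda=4\Delta^{-2}\ln N$. Let $Z_k$ be independent with density $g(z)\propto e^{-\lambda\|z\|^2}$, and let $f_k$ be the density of $X_k+Z_k$. The sum $\sum_kc_kZ_k$ again has density $g$. Apply Young's inequality to the density of $\sum_kc_k(X_k+Z_k)$ at $v$. This gives

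$$\mathbb E\,e^{-\lambda\|\sum_kc_kX_k-v\|^2}\le\prod_k\frac{\|f_k\|_{q_k}}{\|g\|_{q_k}}. \tag{9}$$

Fix $k$ and drop the index. Write $g_x=g(\cdot-x)$, so that $f=N^{-1}\sum_xg_x$. Let $\mathbb E_x$ denote expectation under the density proportional to $g_x^q$. For $y\ne x$, a Gaussian integral gives

$$\mathbb E_x\sqrt{g_y/g_x}=\exp\Big(-\lambda\|x-y\|^2\big(\tfrac12-\tfrac1{4q}\big)\Big)\le\frac1N .$$

Hence $\mathbb E_x\sqrt{f/g_x}\le2N^{-1/2}$. Since $2(q-1)\le1$, Jensen's inequality yields

$$\frac{\int f^q}{\int g^q}=\frac1N\sum_x\mathbb E_x(f/g_x)^{q-1}\le(4/N)^{q-1}.$$

The $k$th factor in (9) is thus at most $(4/N)^{w_k}$, and the product is at most $4/N$. Markov's inequality and $e^{\lambda\Delta^2/16}=N^{1/4}$ finish the proof. ∎

### B. Selecting a Well-Conditioned Subset

Set

$$\sigma=1-\mu,\quad\gamma=(\sigma/40)^2,\quad\kappa=\gamma^{18}/5,\quad\delta=\kappa^4,\quad\epsilon=\delta^2/128,\quad\eta=\delta^{49},\quad p=K/M .$$

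If $p>\delta^{48}$, then (5) is trivial because $\alpha\ge1/M$. We assume from now on that $p\le\delta^{48}$.

The sine of the angle is a metric on lines, and for two distinct columns it is at least $\sigma$. Consequently:

(∗) *At most one column lies at distance less than $\sigma/2$ from a given line through the origin.*

Let $\Sigma=\Phi\Phi^*/M$, so that $\operatorname{tr}\Sigma^2=\alpha$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalues at most $\epsilon/K$. Then $\operatorname{tr}(\mathrm{Id}-P)\Sigma\le K\alpha/\epsilon$.

Call column $i$ *light* if $\|\phi_i-P\phi_i\|\le\delta/2$. By Markov's inequality, the other columns form a fraction at most $4K\alpha/(\epsilon\delta^2)$. Put $x_i=P\phi_i$ for light $i$, and $x_i=0$ otherwise. The vectors $x_i$ of light columns have mutual distances at least $\sigma/2$, and

$$\frac1M\sum_ix_ix_i^*\preceq\frac\epsilon K\,\mathrm{Id},\qquad\frac1{M^2}\sum_{i,j}|x_i^*\phi_j|^2\le\alpha. \tag{10}$$

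Also, $x_i^*x_j=x_i^*\phi_j$ for light $j$.

Draw $t_1,\dots,t_K$ independently and uniformly from $\{1,\dots,M\}$. Complete their distinct values at random to a uniform $K$-set $T$, and write $y_k=x_{t_k}$. Call $I\subseteq\{1,\dots,K\}$ *regular* if the Gram matrix of $(y_k)_{k\in I}$ is within $\delta$ of the identity in operator norm. The columns of a regular set are distinct and light. Subsets of regular sets are regular.

The next lemma adapts the barrier method of [19], [20].

*Lemma 2:* There is a regular set $I_0$ with $\mathbb E(K-|I_0|)\le K^2\alpha/\delta^5$.

*Proof:* Examine $k=1,\dots,K$ in turn. Let $b_k\in\mathbb C^K$ have entries $y_i^*y_k$ at the indices $i$ accepted so far, and zeros elsewhere. Let $A_k$ be the sum of $b_ib_i^*$ over accepted $i\le k$. Put

$$h=4\epsilon/K,\qquad z_k=4\epsilon+kh,\qquad R_k=(z_k-A_{k-1})^{-1}.$$

Accept $k$ if $t_k$ is light and $b_k^*R_kb_k\le1/2$. By induction, $\|A_k\|<z_k\le\delta^2/16$.

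The off-diagonal part of the accepted Gram matrix is $B+B^*$, where $BB^*=A_k$. Its norm is at most $\delta/2$. The diagonal is within $\delta^2/4$ of one, so the accepted set is always regular. From (10) we get

$$\mathbb E[b_kb_k^*\mid t_1,\dots,t_{k-1}]\preceq\tfrac h2\,\mathrm{Id},\qquad\mathbb E\|b_k\|^2\le K\alpha. \tag{11}$$

The potential $\Psi(z,A)=\operatorname{tr}[(z-A)^{-1}-z^{-1}]$ is nonnegative and convex in $z>\|A\|$. Convexity and the Sherman–Morrison formula give

$$\Psi(z_k,A_{k-1})\le\Psi(z_{k-1},A_{k-1})-h\operatorname{tr}(R_k^2-z_k^{-2}),$$
$$\Psi(z_k,A_k)\le\Psi(z_k,A_{k-1})+2b_k^*R_k^2b_k .$$

Split $R_k^2$ into $z_k^{-2}\mathrm{Id}$ and a positive semidefinite remainder, and apply (11). The expected potential increases by at most $2K\alpha/z_0^2$ per step, so it never exceeds $2K^2\alpha/z_0^2$. Splitting $R_k$ in the same way,

$$\mathbb P(b_k^*R_kb_k>\tfrac12)\le\frac{2K\alpha}{z_0}+h\,\mathbb E\Psi(z_k,A_{k-1})\le\frac{K\alpha}{\epsilon}.$$

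Including the columns that are not light, each index is rejected with probability at most $5K\alpha/(\epsilon\delta^2)\le K\alpha/\delta^5$. ∎

### C. Controlling the Inactive Columns

Fix a column $j$. Write $a_k=y_k^*\phi_j$ and $s(I)=\sum_{k\in I}|a_k|^2$. For regular $I$,

$$s(I)\le1+\delta,\qquad\Big\|\phi_j-\sum_{k\in I}a_ky_k\Big\|^2\le1-(1-\delta)s(I). \tag{12}$$

A regular set $I$ *captures* $j$ if $s(I)\ge1-4\delta$ and $t_k\ne j$ for all $k\in I$. The capture is *concentrated* if both of the following hold:

- some $k\in I$ has $|a_k|^2\ge\kappa$;
- the terms with $|a_k|^2\le\kappa^3$ contribute at most $\kappa^2$ to $s(I)$.

Otherwise the capture is *spread*. Let $\mathcal C_j$ and $\mathcal S_j$ be the events that some regular set captures $j$ in these two ways.

*Lemma 3:* $\sum_j\mathbb P(\mathcal C_j)\le2K^2\alpha/\kappa^3$.

*Proof:* Given a concentrated capture, let $H=\{k\in I:|a_k|^2>\kappa^3\}$. Pick $\ell\in H$ with $|a_\ell|^2\ge\kappa$, and put

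$$v=\phi_j-\sum_{k\in H\setminus\{\ell\}}a_ky_k .$$

By (12), $\|v-a_\ell y_\ell\|^2\le5\delta+\kappa^2\le2\kappa^2$. So $\phi_{t_\ell}$ lies within $2\sqrt\kappa<\sigma/2$ of the line $\mathbb Cv$. By (∗), the samples in $H\setminus\{\ell\}$ determine $t_\ell$. That set is nonempty, since otherwise $t_\ell=j$.

Put $\pi_j=\mathbb P(|a_1|^2>\kappa^3)$. By (10), $K\pi_j\le\epsilon/\kappa^3\le1$ and $\sum_j\pi_j\le M\alpha/\kappa^3$. A union bound over $\ell$ and $H\setminus\{\ell\}$ gives

$$\mathbb P(\mathcal C_j)\le\frac KM\sum_{n\ge1}\binom Kn\pi_j^n\le2pK\pi_j .$$

Summing over $j$ proves the lemma. ∎

For $\tau>0$, let $Z_\tau=\sum_{k=1}^K|a_k|^2\,\mathbf 1\{|a_k|^2\le\tau\}$. We have $K\,\mathbb E|a_1|^2\le\epsilon$, and $e^x\le1+2x$ on $[0,1]$. Therefore $\mathbb Ee^{Z_\tau/\tau}\le e^{2\epsilon/\tau}$, and

$$\mathbb P(Z_\tau>\delta)\le e^{-\delta/(2\tau)}. \tag{13}$$

*Lemma 4:* $\mathbb P(\mathcal S_j)\le3p^5$ for every $j$.

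*Proof:* A spread capture by $I$ provides a set $J\subseteq I$ with

$$s(J)\ge\kappa^2,\qquad\max_{k\in J}|a_k|^2\le2\kappa\,s(J).$$

Indeed, if the terms with $|a_k|^2\le\kappa^3$ contribute more than $\kappa^2$, take $J$ to be those terms. Otherwise take $J=I$.

*Step 1: classes.* Put $\theta^2=\delta/(10\ln(1/p))$. Place the columns $i$ with $|x_i^*\phi_j|\le\theta$ in class 0. Sort the other columns by the value of $x_i^*\phi_j$ into cells of diameter at most $\delta\theta$. All these columns are light. Since $p\le\delta^{48}$, the number of nonzero classes is at most $16/(\delta\theta)^2\le p^{-1/6}$.

Fix a representative value for each nonzero class, and let $\tilde a_k$ be the representative for $t_k$. Then $|\tilde a_k-a_k|\le\delta|a_k|$. Define $\tilde s$ from the $\tilde a_k$ as $s$ was defined from the $a_k$.

Call a nonzero class *thin* if it has fewer than $p^{-1/2}$ columns. The expected number of samples in thin classes is at most $p^{1/3}$. So there are 15 or more such samples with probability at most $p^5$. By (13), $Z_{\theta^2}>\delta$ also has probability at most $p^5$.

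Suppose neither event occurs. Remove the class-0 samples from $I$ and $J$, and remove the thin samples from $J$. This costs $s(I)$ at most $\delta$, and it costs $s(J)$ at most a quarter of its value. The new sets satisfy

$$\tilde s(J)\ge\kappa^2/2,\qquad\max_{k\in J}|\tilde a_k|^2\le5\kappa\,\tilde s(J)=\gamma^{18}\tilde s(J). \tag{14}$$

By (12), they also satisfy

$$I\text{ is regular},\qquad\Big\|\phi_j-\sum_{k\in I}\tilde a_ky_k\Big\|\le\sqrt{6\delta}+2\delta\le3\sqrt\delta. \tag{15}$$

*Step 2: one pair of sets.* Condition on the classes of all the samples. The samples are now independent and uniform in their classes, and the $\tilde a_k$ are fixed. Fix a pair $J\subseteq I$ that avoids class 0, such that $J$ has no thin samples and obeys (14). These conditions depend only on the classes.

By (14), we can greedily choose disjoint sets $J_1,\dots,J_{18}\subseteq J$ with

$$\gamma^\ell\tilde s(J)\le w_\ell:=\tilde s(J_\ell)\le2\gamma^\ell\tilde s(J).$$

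Then $w_\ell\ge\frac52\kappa^3$, so $3\sqrt\delta\le2\sqrt{\gamma w_\ell}$. Also $\sum_{\ell'>\ell}w_{\ell'}\le4\gamma w_\ell$.

Condition further on the samples outside these 18 sets. Put $V_\ell=\sum_{k\in J_\ell}\tilde a_ky_k$, and let $v$ be $\phi_j$ minus the remaining terms of the sum in (15). If (15) holds, regularity bounds the norm of $V_{\ell+1}+\dots+V_{18}$. Hence, for every $\ell$,

$$\|v-V_1-\dots-V_\ell\|\le3\sqrt\delta+\sqrt{8\gamma w_\ell}\le5\sqrt{\gamma w_\ell}=\tfrac\sigma8\sqrt{w_\ell}.$$

Apply Lemma 1 with $\Delta=\sigma/2$ and $N=\lceil p^{-1/2}\rceil$. Given $V_1,\dots,V_{\ell-1}$, the $\ell$th of these events has probability at most $4p^{3/8}\le p^{1/3}$. So (15) has conditional probability at most $p^6$.

*Step 3: all pairs.* If $n$ samples lie outside class 0, there are at most $3^n$ pairs $J\subseteq I$. Moreover,

$$\mathbb E\,3^n\le\exp(2\epsilon/\theta^2)\le1/p .$$

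The pairs therefore contribute at most $p^5$. Adding the two events excluded in Step 1 gives $3p^5$. ∎

### D. Proof of Theorem 1

Start from the set $I_0$ of Lemma 2. For each column $j$ that $I_0$ captures, delete indices as follows.

If the capture is concentrated, delete the index with the largest $|a_k|$. The remaining value of $s$ is at most $1+\delta-\kappa<1-4\delta$. By Lemma 3, these deletions number at most $2K^2\alpha/\kappa^3$ on average.

If the capture is spread, let $n_j$ be the least integer $n\ge1$ with $Z_{1/n}\le\delta$. Delete all $k\in I_0$ with $|a_k|^2>1/n_j$. There are at most $2n_j$ of them, and the remaining value of $s$ is at most $\delta$. By (13), $\mathbb P(n_j>n)\le e^{-\delta n/2}$, so $\mathbb En_j^2\le32/\delta^2$. The Cauchy–Schwarz inequality and Lemma 4 bound the expected number of these deletions by

$$\sum_j\mathbb E[2n_j\mathbf 1_{\mathcal S_j}]\le20Mp^2/\delta\le20K^2\alpha/\delta .$$

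The surviving set $I_1$ is regular, and

$$\mathbb E(K-|I_1|)\le K^2\alpha\,(\delta^{-5}+2\kappa^{-3}+20\delta^{-1})\le K^2\alpha/\eta .$$

Let $T_1=\{t_k:k\in I_1\}$. Every $j\notin T_1$ has $s(I_1)\le1-4\delta$. For columns not indexed by $I_0$ this holds by construction. For deleted columns, the regularity of $I_0$ gives $s(I_1)\le\delta^2$.

Let $Y$ have the columns $y_k$, $k\in I_1$, and put $W=Y(Y^*Y)^{-1}$. Since $Y^*\Phi_{T_1}=Y^*Y$, we have $W^*\Phi_{T_1}=\mathrm{Id}$. Furthermore $\|W\|\le2$, and for $j\notin T_1$,

$$\|W^*\phi_j\|\le\frac{\sqrt{1-4\delta}}{1-\delta}\le1-\delta. \tag{16}$$

Thus $T_1$ is an $\eta$-isolated subset of $T$. ∎

### E. Proof of Corollary 1

Put $H=\hat U-U$, so that $\|\Phi H\|_*\le2\varepsilon$. Let $R=\sum_{j\notin T'}\|H_j\|$. Take $W$ from Definition 1 for $T'$, and set $Y=W\tilde U_{T'}$. Then $\|Y\|\le3$. The $j$th row of $\Phi^*Y$ equals $\tilde U_j$ for $j\in T'$, and has norm at most $1-\eta/2$ otherwise. By minimality,

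$$\begin{aligned}0&\ge\operatorname{Re}\langle\tilde U_{T'},H_{T'}\rangle+R-2\|U_{T\setminus T'}\|_{2,1}\\&\ge\operatorname{Re}\langle Y,\Phi H\rangle+\tfrac\eta2R-2\|U_{T\setminus T'}\|_{2,1}.\end{aligned}$$

Hence $R\le(4\|U_{T\setminus T'}\|_{2,1}+12\varepsilon)/\eta\le D/2$. The identity

$$H_{T'}=W^*\Phi H-\sum_{j\notin T'}(W^*\phi_j)H_j$$

gives $\|H\|_*\le4\varepsilon+2R$, which proves (6).

There are at most $2R/u_{\min}\le D/u_{\min}$ false detections. A missed index $i\in T$ has $|H_i\tilde U_i^*|\ge u_{\min}/2$, while

$$\sum_{i\in T}|H_i\tilde U_i^*|\le\|H_T\tilde U^*\|_*\le\tfrac32D .$$

So at most $3D/u_{\min}$ indices are missed. Taking expectations and using (5) gives (7). ∎

### F. Proofs of Theorem 2 and Corollary 2

Take $x_i=\phi_i$ for all $i$, and apply the terms of Sections V-B and V-C to sets of columns. If $T$ is regular and captures no column, then (16) shows that $T$ is isolated. The squared distance of any other column from the span is then at least $1-(1-4\delta)/(1-\delta)\ge\eta$. It remains to count captures by regular supports.

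First suppose that $T$ captures $j$, and that some $i\in T$ has $|a_i|^2\ge\kappa$. As in Lemma 3, (12) and (∗) show that $T\setminus\{i\}$ and $j$ determine $i$. Moreover,

$$s(T\setminus\{i\})\ge1-4\delta-\mu^2>\delta^2,$$

so $T^\circ=(T\setminus\{i\})\cup\{j\}$ is not regular. The map $(T,j)\mapsto(T^\circ,j)$ is injective, and $j\in T^\circ$. The expected number of such captures is therefore at most $K\xi$.

Next suppose that $|a_i|^2<\kappa$ for all $i\in T$. We bound the expected number of these captures in two ways.

- Replacing any element of $T$ by $j$ gives an irregular set. Replacing a random element by a random outside column gives a uniform $K$-set. So the expected number is at most $M\xi$.
- Such a capture is spread. With probability at least $1/2$, a sequence of $2K$ independent draws contains $K$ distinct values. Given this, the first $K$ of them form a uniform $K$-set. Lemma 4 applies to the $2K$ draws, because $2K\|\Sigma\|\le\epsilon$ and $2p\le\delta^{48}$. So the expected number is at most $6M(2p)^5\le Mp^4$.

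The smaller bound is at most $Mp\,\xi^{3/4}=K\xi^{3/4}$. The total failure probability is at most $\xi+K\xi+K\xi^{3/4}$, which proves Theorem 2. ∎

For Corollary 2, let $\eta$ be the constant for coherence $1/2$. For large $m$ we have $K\le\eta m$, so the norm condition of Theorem 2 holds.

Draw $T$ one element at a time. Let $b_k\in\mathbb C^K$ list the inner products of the $k$th column with the earlier ones, so that

$$\|G_T-\mathrm{Id}\|^2\le4\Big\|\sum_kb_kb_k^*\Big\| .$$

Put $\beta=\mu\eta/2$. Given the $k$th column, $\|b_k\|^2$ is a sum of terms in $[0,\mu^2]$, sampled without replacement, with total mean at most $K/m$. Hence [23]

$$\mathbb P(\|b_k\|^2>\beta)\le\big(eK/(m\beta)\big)^{\beta/\mu^2}.$$

Stop when the Gram matrix first deviates from the identity by more than $\eta$. Until then, the conditional mean of $b_kb_k^*$ is at most $(4/m)\mathrm{Id}$.

We use the adapted matrix Chernoff bound [21]. Consider adapted positive semidefinite $K\times K$ matrices of norm at most $\beta$, whose conditional means sum to at most $\tau\,\mathrm{Id}$. Their sum has norm at least $t$ with probability at most $K(e\tau/t)^{t/\beta}$.

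Apply this to the stopped sequence $b_kb_k^*\mathbf 1\{\|b_k\|^2\le\beta\}$, with $\tau=4K/m$ and $t=\eta^2/4$. Together with the previous bound, it shows that we may take

$$\xi=2K\Big(\frac{16eK}{\eta^2\mu m}\Big)^{\eta/(2\mu)} .$$

For $K\le m^{1-6\mu/\eta}$, this gives $K\xi^{3/4}=O_\mu(m^{-1/2})$. ∎

### G. Proof of Theorem 3

For a set $B$ of columns, put $f(B)=\|G_B-\mathrm{Id}\|_F^2$. A rank-deficient set has $f(B)\ge1$. Group the remaining ambiguous $K$-sets by their span. Fix one such span, containing $n>K$ columns. It suffices to show that $f$ has average at least $1/2$ over the bases among these columns.

Each basis lies in exactly $n-K$ spanning subsets of size $K+1$. It is therefore enough to prove the same bound for the bases inside one such subset $Q$.

The set $Q$ contains a unique minimal dependent set $L$. Its size $c$ is at least 3, because no two columns are proportional. The bases in $Q$ are the $c$ sets $Q\setminus\{x\}$, $x\in L$. Each pair of elements of $L$ appears in $c-2$ of them, so

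$$\sum_{x\in L}f(Q\setminus\{x\})\ge(c-2)f(L).$$

The matrix $G_L-\mathrm{Id}$ has trace zero and an eigenvalue $-1$. Hence $f(L)\ge c/(c-1)$. The average of $f$ over the bases in $Q$ is thus at least $(c-2)/(c-1)\ge1/2$.

It follows that $\mathbb P(T\text{ is ambiguous})\le2\,\mathbb Ef(T)=2K(K-1)\nu$. ∎
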